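\documentclass[a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\pair}[2]{\langle #1,#2\rangle}
\newcommand{\cO}{\mathsf{O}}
\newcommand{\cD}{\mathsf{D}}
\newcommand{\cM}{\mathsf{M}}
\newcommand{\cA}{\mathsf{A}}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\gap}{gap}

\begin{document}

\title{On the undecidability of the existence of polyhedral invariants in Petri nets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A standard way to certify that a system avoids its bad states is to supply a convex polyhedron that is inductive and excludes them.
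Monniaux proved that no algorithm decides whether such a polyhedron exists, first with a quadratic guard and recently for programs in linear arithmetic.
Both proofs use programs that execute a counter machine.

We prove undecidability for Petri nets, where the only updates are translations and the only guards are constant lower bounds.
This holds whether inductiveness is required on integer or on rational points, and even for nets with 22 places and two reachable markings, of two tokens each.
The problem is decidable for nets that never hold more than one token per place.
Over the rationals, we also prove undecidability for one fixed loop that permutes its variables under a single linear inequality; only the bad states vary.
\end{abstract}

\section{Introduction}
\label{sec:intro}
A safety proof usually consists of a set of states that contains the initial state, is closed under the transitions, and contains no bad state.
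Such a set is a \emph{separating inductive invariant}.
An abstract interpreter~\cite{CC77} looks for one in a class of sets chosen beforehand, and for numerical systems a customary choice is the class of convex polyhedra~\cite{CH78}.
When the analysis fails, one would like to know whether its heuristics missed a suitable polyhedron or whether there is none.

Monniaux~\cite{Mon19} showed that this question is undecidable for linear assignments and polynomial guards.
Fijalkow et al.~\cite{FLOOPW} proved undecidability for unguarded affine programs, with finite unions of polyhedra as invariants.
The closest result to ours is Monniaux's recent proof~\cite{Mon26} that the convex problem is undecidable for deterministic programs in linear arithmetic, with six integer or rational variables.
The programs in \cite{Mon19,Mon26} run a counter machine next to a point that moves along a parabola.
They use tests for equality and assignments such as $y:=y+t+1$, and they have infinitely many reachable states if the machine does not halt.

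These results say nothing about models that are too weak to run a counter machine.
The basic example is that of \emph{Petri nets}, or vector addition systems, which can only add constants to their variables and check constant lower bounds.
For them coverability is decidable~\cite{KM69}, and an unreachable marking is always excluded by an inductive invariant definable in Presburger arithmetic~\cite{Ler10}.
Linear inequalities are nonetheless a common tool in their analysis.
They have been obtained by constraint solving~\cite{SSM04}, by abstract interpretation~\cite{CRC05}, and by counterexample-guided synthesis of half-spaces~\cite{CF21}.
One could hope that some such method is complete for polyhedra, at least on bounded nets.

We show that no terminating method is.
The existence of a separating polyhedral invariant is undecidable for Petri nets with 22 places and two reachable markings, over the integers as well as the rationals (Theorem~\ref{th:petri}).
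This strengthens the undecidability results of \cite{Mon19,Mon26} in the updates, in the guards and in the number of reachable states, although we use more variables than~\cite{Mon26}.
The bound of two tokens per place is optimal (Remark~\ref{rem:safe}).
Over the rationals, the same method applies to a fixed deterministic loop whose update is a permutation of the variables and whose guard is one inequality (Theorem~\ref{th:loop}).

Our systems do not execute the counter machine.
The computation takes place among the unreachable points that convexity forces into any invariant.
In particular, taking the midpoint with the initial marking divides all token counts by two, which no transition of a net can do.

We borrow several ideas.
The encoding of control by the vertices of a simplex and the use of a parabola come from~\cite{Mon19}.
A bad state is obtained from a recession direction in~\cite{Mon26}, and from a limit point in~\cite{FLOOPW}.
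Exponential encodings of counters in a bounded interval are usual for hybrid automata~\cite{HKPV98}, and multiplication by token transfer is usual for nets~\cite{Hack76}.
The scheme of restarting a simulation with a growing budget, so that unfaithful steps lose part of it, comes from work on reset nets and lossy counter machines~\cite{DFS98,Mayr03}.

\section{Undecidability of the separating polyhedral invariant problem for Petri nets}
\label{sec:petri}

A \emph{polyhedron} is the set of real solutions of finitely many linear inequalities, strict or not, with rational coefficients.
A \emph{polytope} is a closed bounded polyhedron.
A \emph{polyhedral cone} is the set of nonnegative combinations of finitely many rational vectors, and $\cone Z$ is the set of nonnegative combinations of elements of~$Z$.
Vectors are compared componentwise, $|v|$ is the sum of the coordinates of~$v$, the $e_i$ are the unit vectors, and $\mathbf 1$ is the vector of ones.

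\begin{definition}[Separating invariant of a Petri net]
A Petri net with $d$ places has a finite set of transitions $u\to v$, where $u,v\in\NN^d$, an initial marking $m_0\in\NN^d$ and a target $m_f\in\NN^d$.
Let $\DD$ be $\ZZ$ or~$\QQ$.
A polyhedron $P\subseteq\RR^d$ is a \emph{separating invariant over~$\DD$} if $m_0\in P$, no $m\in P\cap\DD^d$ satisfies $m\ge m_f$, and for every transition $u\to v$,
\begin{equation}\label{eq:inductive}
\forall m\in P\cap\DD^d\quad m\ge u\ \Rightarrow\ m-u+v\in P.
\end{equation}
\end{definition}

This is the problem of~\cite{Mon19} for a system with one ordinary control state, from which the guard $m\ge m_f$ leads to the bad state.
A separating invariant over $\QQ$ is also one over~$\ZZ$.

\begin{remark}\label{rem:safe}
For nets whose reachable markings all lie in $\{0,1\}^d$, the existence of a separating invariant is decidable, over $\ZZ$ and over~$\QQ$.
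\end{remark}

\begin{proof}
Let $m$ be a convex combination, with positive weights, of reachable markings, and suppose that $m\ge u$ with $u\in\NN^d$.
If $u_i>0$ then $u_i=m_i=1$, so every marking in the combination is at least~$u$.
Hence the convex hull of the reachable markings satisfies~\eqref{eq:inductive}, and it contains a point above $m_f$ only if some reachable marking is above~$m_f$.
It suffices to enumerate these markings.
\end{proof}

\begin{theorem}\label{th:petri}
Over $\ZZ$ and over $\QQ$, the existence of a separating invariant is undecidable for Petri nets with 22 places whose only reachable markings are $(2,0,0,\dots,0)$ and $(0,2,0,\dots,0)$, neither of which is above the target.

More precisely, from a two-counter machine one can compute such a net with the following properties.
If the machine halts on input~$0$, some polytope is a separating invariant over~$\QQ$.
Otherwise, no polyhedron is a separating invariant over~$\ZZ$.
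\end{theorem}

A two-counter machine has states $1,\dots,S$, connected by edges.
A state has either no outgoing edge, in which case the machine halts there, or one edge that increments a counter, or two edges that test a counter~$c_i$.
These two are a \emph{zero edge}, taken if $c_i=0$, and a \emph{decrement edge}, taken otherwise.
On input~$n$ the machine starts in state $1$ with counters $(n,0)$.
Halting on input $0$ is undecidable, and there is a fixed machine for which halting on a given input is undecidable~\cite{Minsky67}.

We first replace the machine by a single convex relation, which runs it backwards.

\begin{lemma}\label{lem:cone}
From a two-counter machine one can compute integers $K\ge2$ and $C\ge6$, a polyhedral cone $\Gamma\subseteq\RR_+^8\times\RR_+^8$ and, given~$n$, a polytope $Z_n\subseteq\{v\in\RR_+^8\mid v_1=1\}$, with the following properties.
\begin{enumerate}
\item[(a)] If the machine halts on input~$n$, there are $T\in\NN$, a rational $\delta\in(0,1]$ and rational linear forms $(\ell_t)_{t\ge0}$ on $\RR^8$ such that $\ell_t=0$ for $t>T$, $\ell_0=-\delta$ on~$Z_n$, and
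\begin{equation}\label{eq:chain}
\ell_t(v)\ge\ell_{t+1}(u)\qquad\text{for all $(u,v)\in\Gamma$ and $t\ge0$.}
\end{equation}
\item[(b)] If it does not, then for every $T\in\NN$ there are $v^{(T)},\dots,v^{(0)}$ such that
\[
(0,v^{(T)})\in\Gamma,\qquad (v^{(t+1)},v^{(t)})\in\Gamma\ \ (0\le t<T),\qquad v^{(0)}-5K^{-T}e_8\in Z_n,
\]
and such that $v^{(t)}_1=1$, $|v^{(t)}|\le C$ and $2^nK^Tv^{(t)}\in\NN^8$ for all~$t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $K=2S^2+52$, $\theta=1/K$ and $C=S^2+S+12$.
Let $Q$ be the set of points $p=(\sigma,\tau,x,y,w)\in\RR^7$ such that
\[
\sigma\in\{1,\dots,S\},\quad \tau=\sigma^2,\quad x\in[0,1]^2,\quad y\in[0,2]^2,\quad w\in[0,5].
\]
It is a finite union of polytopes, on which $1+|p|\le C$.
We say that $p\in Q$ \emph{encodes} the configuration $(q,c_1,c_2)$ if $\sigma=q$ and $x=(2^{-c_1},2^{-c_2})$.
The coordinates $y$ and $w$ will hold discounted sums over the zero edges still to be taken.
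Put $\gap(p)=w-x\cdot y$.

Consider an edge $a$ from $q$ to~$q'$.
Let $\mu_i$ be $1/2$ if $a$ increments $c_i$, $2$ if it decrements $c_i$, and $1$ otherwise.
Let $\beta_i$ be $1$ if $a$ is a zero edge for $c_i$, and $0$ otherwise.
Define $R_a$ as the polytope of pairs $(p,p')\in Q^2$ such that $\sigma=q$, $\sigma'=q'$ and, for $i=1,2$,
\begin{equation}\label{eq:step}
\beta_ix_i=\beta_i,\qquad x'_i=\mu_ix_i,\qquad y_i=\beta_i+\theta\mu_iy'_i,\qquad w=|\beta|+\theta w'.
\end{equation}
These equations imply
\begin{equation}\label{eq:gap}
x_iy_i=\beta_i+\theta x'_iy'_i,\qquad \gap(p)=\theta\gap(p').
\end{equation}
Suppose that the machine makes a step along $a$ and that $p'$ encodes the configuration after the step.
Then exactly one $p$ encodes the configuration before the step and satisfies $(p,p')\in R_a$.
Indeed, \eqref{eq:step} determines $y$ and $w$, and they are in range because $y_i\le1+4\theta$ and $w\le1+5\theta$.
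We call $p$ the \emph{predecessor} of~$p'$.

Let $\Gamma$ be the cone generated by
\begin{itemize}
\item the pairs $\bigl((1,p'),(1,p)\bigr)$, where $(p,p')\in R_a$ for some edge~$a$;
\item the pairs $\bigl(0,(1,p)\bigr)$, where $p\in Q$ has $y=0$ and $w=5$.
\end{itemize}
These pairs form a finite union of polytopes, so $\Gamma$ is polyhedral.
Let $Z_n$ be the set of vectors $(1,p)$ such that $p$ encodes $(1,n,0)$ and $\gap(p)=0$.
It is a polytope, since $x$ is constant on it.

\paragraph{If the machine does not halt}
Encode its configuration at time $T$ by the point $p_T$ with $y=0$ and $w=5$.
Let $p_{T-1},\dots,p_0$ be the successive predecessors along the run, and let $v^{(t)}=(1,p_t)$.
The required pairs are generators of~$\Gamma$.
By~\eqref{eq:gap}, $\gap(p_0)=5\theta^T$.
Subtracting this amount from $w$ leaves $x\cdot y\in[0,4]$, so $v^{(0)}-5K^{-T}e_8\in Z_n$.

By descending induction on~$t$, using \eqref{eq:step} and~\eqref{eq:gap}, the numbers $K^{T-t}w$ and $K^{T-t}x_iy_i$ are integers at~$p_t$.
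Since $1/x_i$ is an integer, so is $K^{T-t}y_i$.
Finally, the counters are at most $n+T$ and $K$ is even, so $2^nK^Tx_i$ is an integer.
This proves~(b).

\paragraph{If the machine halts}
Consider the following function, which is affine in each argument:
\[
\pair{p}{\hat p}=(\tau-2\sigma\hat\sigma+\hat\tau)+w+\hat w-x\cdot\hat y-\hat x\cdot y .
\]
On $Q^2$ the term in parentheses equals $(\sigma-\hat\sigma)^2$, and $\pair{p}{\hat p}\le S^2+10$.
We claim that for any two edges $a$ and $\hat a$,
\begin{equation}\label{eq:pairing}
(p,p')\in R_a\ \land\ (\hat p,\hat p')\in R_{\hat a}\quad\Rightarrow\quad
\pair{p}{\hat p}\ge\theta\pair{p'}{\hat p'}.
\end{equation}
If $a=\hat a$, the terms in parentheses vanish, and \eqref{eq:step} gives $x\cdot\hat y=|\beta|+\theta\,x'\cdot\hat y'$ and $\hat x\cdot y=|\beta|+\theta\,\hat x'\cdot y'$.
The two sides are therefore equal.

Suppose that $a\ne\hat a$.
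By~\eqref{eq:step} and the bounds defining~$Q$,
\begin{equation}\label{eq:half}
w-\hat x\cdot y\ \ge\ \beta\cdot(\mathbf 1-\hat x)-8\theta .
\end{equation}
Adding the symmetric inequality, we obtain
\[
\pair{p}{\hat p}\ \ge\ (\sigma-\hat\sigma)^2+\beta\cdot(\mathbf 1-\hat x)+\hat\beta\cdot(\mathbf 1-x)-16\theta .
\]
The first three terms are nonnegative.
If $\sigma\ne\hat\sigma$, the first is at least~$1$.
If $\sigma=\hat\sigma$, the edges are the two branches of a test of some~$c_i$, and by symmetry we may assume that $a$ is the zero edge.
Then $2\hat x_i=\hat x'_i\le1$, so the second term is at least~$1/2$.
In both cases $\pair{p}{\hat p}\ge\frac12-16\theta=\theta(S^2+10)$, which proves~\eqref{eq:pairing}.

Let $T$ be the halting time.
Encode the last configuration by the point $\hat p_T$ with $y=0$ and $w=0$, and let $\hat p_{T-1},\dots,\hat p_0$ be its successive predecessors along the run.
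Let $\delta=\theta^T/2$.
For $t\le T$, let $\ell_t$ be the linear form such that
\[
\ell_t(1,p)=\theta^t\pair{p}{\hat p_t}-\delta\qquad(p\in\RR^7),
\]
and let $\ell_t=0$ for $t>T$.
By~\eqref{eq:gap}, $\gap(\hat p_0)=0$.
If $(1,p)\in Z_n$, then $p$ and $\hat p_0$ have the same $\sigma$ and~$x$, so $\pair{p}{\hat p_0}=\gap(p)+\gap(\hat p_0)=0$.
Thus $\ell_0=-\delta$ on~$Z_n$.

It remains to check \eqref{eq:chain} on the generators of~$\Gamma$, for $t\le T$.
For a generator of the first kind and $t<T$, this is~\eqref{eq:pairing}.
For $t=T$, the state of $p$ has an outgoing edge and that of $\hat p_T$ has none, so they differ.
Inequality~\eqref{eq:half}, which is valid for all $\hat x\in[0,1]^2$, then gives $\pair{p}{\hat p_T}\ge1-8\theta\ge\frac12$, whence $\ell_T(1,p)\ge0$.
For a generator of the second kind, $\pair{p}{\hat p_t}\ge5-4=1$, so $\ell_t(1,p)\ge0=\ell_{t+1}(0)$.
\end{proof}

We also use Gordan's lemma~\cite[Theorem~16.4]{Sch86}: the integer points of a polyhedral cone are the nonnegative integer combinations of finitely many nonzero integer points of the cone.
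Such a generating set is computable: if integer vectors $g_j$ generate the cone, one may take the nonzero integer points of $\sum_j[0,1]\,g_j$.

\begin{proof}[Proof of Theorem~\ref{th:petri}]
Apply Lemma~\ref{lem:cone} with $n=0$.
We add to the eight coordinates a coordinate of index~$0$, which holds spare tokens.
For $u=(u_0,\dots,u_8)$ write $\bar u=(u_1,\dots,u_8)$.
Define two polyhedral cones in $\RR_+^9\times\RR_+^9$:
\begin{align*}
\Gamma_1&=\{(u,v)\mid u,v\ge0,\ |u|=|v|,\ (\bar u,\bar v)\in\Gamma\},\\
\Gamma_2&=\{(u+\lambda e_8,\ |u|\,e_0)\mid \lambda\ge0,\ u\ge0,\ \bar u\in\cone Z_0,\ |u|\le CKu_1\}.
\end{align*}
The first performs a step of $\Gamma$ with a fixed budget of tokens.
The second returns the budget to coordinate~$0$, provided that a fixed fraction of it has arrived in $\cone Z_0$.
Let $H_i$ be a generating set for the integer points of~$\Gamma_i$, given by Gordan's lemma.

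A marking of the net is a triple $(c,X,Y)\in\NN^4\times\NN^9\times\NN^9$, so there are 22 places.
We name five values of the control part~$c$:
\begin{gather*}
\cO=(2,0,0,0),\quad \cD=(0,2,0,0),\quad \cA_1=(0,0,1,0),\quad \cA_2=(0,0,0,1),\\
\cM=\tfrac12(\cO+\cD)=(1,1,0,0).
\end{gather*}
The initial marking is $m_0=(\cO,0,0)$ and the target is $m_f=(\cO,e_0,0)$.
The transitions are:
\begin{itemize}
\item \emph{start}: $(\cO,0,0)\to(\cD,0,0)$;
\item \emph{move}: $(\cM,0,e_j)\to(\cM,e_j,0)$, for $0\le j\le8$;
\item \emph{enter}: $(\cM,0,0)\to(\cA_1,0,0)$ and $(\cM,0,0)\to(\cA_2,0,2Ce_0)$;
\item \emph{work}: $(\cA_i,u,0)\to(\cA_i,0,2v)$, for $i=1,2$ and $(u,v)\in H_i$;
\item \emph{leave}: $(\cA_i,0,0)\to(\cD,0,0)$, for $i=1,2$.
\end{itemize}
Only \emph{start} is enabled at $m_0$, and nothing is enabled at $(\cD,0,0)$.
These are therefore the only two reachable markings, and neither is above~$m_f$.

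\paragraph{If the machine halts, some polytope is a separating invariant over~$\QQ$}
Take $\delta$ and the $\ell_t$ from Lemma~\ref{lem:cone}(a).
Choose a rational $\varepsilon\in(0,\frac1{10}]$ such that all coefficients of all $\varepsilon\ell_t$ have absolute value at most~$\frac1{10}$.
Let $\eta=\varepsilon\delta/(CK)$, so that $0<\eta\le\frac1{10}$.
Define linear forms on~$\RR^9$ by
\[
f_t(u)=|u|-\varepsilon\ell_t(\bar u)\quad(t\ge0),\qquad
\varphi(u)=(1+\eta)u_0+\tfrac32|\bar u| .
\]
There are finitely many distinct~$f_t$.
Each has coefficient $1$ on $u_0$, and its other coefficients lie in $[\frac9{10},\frac{11}{10}]$.
Comparing coefficients gives
\begin{equation}\label{eq:compare}
f_t\le(1+\eta)f_t\le\varphi\le2f_{t'}\qquad\text{on $\RR_+^9$, for all $t,t'$.}
\end{equation}
Moreover,
\begin{equation}\label{eq:work}
f_t(v)\le f_{t+1}(u)\ \text{ for }(u,v)\in\Gamma_1,\qquad
\varphi(v)\le f_0(u)\ \text{ for }(u,v)\in\Gamma_2 .
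\end{equation}
The first inequality follows from~\eqref{eq:chain}.
For the second, with $u$ and $\lambda$ as in the definition of~$\Gamma_2$,
\[
f_0(u+\lambda e_8)\ge f_0(u)=|u|+\varepsilon\delta u_1\ge(1+\eta)|u|=\varphi(|u|\,e_0).
\]

Fix a rational $\Lambda\ge C(1+\eta)/\eta$, and define four polytopes:
\begin{align*}
P_{\cO}&=\{(0,0)\},\\
P_{\cD}&=\{(X,Y)\ge0\mid f_t(X+Y)\le2\Lambda\text{ for all }t\},\\
P_{\cA_1}&=\{(X,Y)\ge0\mid 2f_{t+1}(X)+f_t(Y)\le2\Lambda\text{ for all }t\},\\
P_{\cA_2}&=\{(X,Y)\ge0\mid 2f_0(X)+\varphi(Y)\le2(1+\eta)\Lambda\}.
\end{align*}
Let $P$ be the convex hull of the four sets $\{c\}\times P_c$.
It is a polytope and contains~$m_0$.

Let $(c,X,Y)\in P$.
The weights of the four sets in this point are $c_1/2$, $c_2/2$, $c_3$ and $c_4$, and they sum to~$1$.
Hence, if $c\ge c'$ for some $c'\in\{\cO,\cA_1,\cA_2\}$, then $c=c'$ and $(X,Y)\in P_{c'}$.
In particular no point of $P$ is above~$m_f$.
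Likewise $c\ge\cM$ forces $c=\cM$, and the section of $P$ at $\cM$ is exactly
\[
P_{\cM}=\tfrac12P_{\cO}+\tfrac12P_{\cD}=\{(X,Y)\ge0\mid f_t(X+Y)\le\Lambda\text{ for all }t\}.
\]
We can thus check \eqref{eq:inductive} on these five sections.
An enabled transition always preserves nonnegativity.
\begin{itemize}
\item \emph{Start} leads to $(0,0)\in P_{\cD}$.
\item \emph{Move} does not change $X+Y$, so it preserves~$P_{\cM}$.
\item For \emph{enter}, let $(X,Y)\in P_{\cM}$. By~\eqref{eq:compare} and the choice of~$\Lambda$,
\begin{align*}
2f_{t+1}(X)+f_t(Y)&\le2f_{t+1}(X+Y)\le2\Lambda,\\
2f_0(X)+\varphi(Y+2Ce_0)&\le2f_0(X+Y)+2C(1+\eta)\le2(1+\eta)\Lambda .
\end{align*}
\item \emph{Work} replaces $(X,Y)$ by $(X-u,Y+2v)$. By~\eqref{eq:work}, this does not increase the left-hand sides of the upper bounds defining~$P_{\cA_i}$.
\item For \emph{leave}, we use \eqref{eq:compare} again. On $P_{\cA_1}$ and on $P_{\cA_2}$ respectively,
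\begin{align*}
f_t(X+Y)&\le2f_{t+1}(X)+f_t(Y)\le2\Lambda,\\
(1+\eta)f_t(X+Y)&\le2f_0(X)+\varphi(Y)\le2(1+\eta)\Lambda .
\end{align*}
Both polytopes are therefore contained in~$P_{\cD}$.
\end{itemize}

\paragraph{If the machine does not halt, no polyhedron is a separating invariant over~$\ZZ$}
Let $P$ be a polyhedron that contains $m_0$ and satisfies \eqref{eq:inductive} over~$\ZZ$.
Let
\[
B=\{u\in\NN^9\mid(\cM,u,0)\in P\}.
\]
The midpoint of the two reachable markings is in~$P$, so $0\in B$.

Suppose that $u\in B$ and that $(u,v)$ is an integer point of~$\Gamma_i$.
Let $v'=v$ if $i=1$, and $v'=v+Ce_0$ if $i=2$.
We claim that $v'\in B$.
Write $(u,v)$ as a sum of elements of~$H_i$.
From $(\cM,u,0)$, enter $\cA_i$, fire the corresponding \emph{work} transitions, and leave.
All these transitions are enabled, because the summands are nonnegative.
Thus $(\cD,0,2v')\in P$.
Its midpoint with $m_0$ is the integer point $(\cM,0,v')$, which is in $P$ by convexity.
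From there, \emph{move} transitions lead to $(\cM,v',0)$, which proves the claim.

The claim for $(0,0)\in\Gamma_2$ gives $Ce_0\in B$.
Now suppose that $ke_0\in B$ for an integer $k\ge C$.
Choose $T\in\NN$ with $CK^T\le k<CK^{T+1}$, take the $v^{(t)}$ from Lemma~\ref{lem:cone}(b), and let
\[
u^{(t)}=\bigl(k-K^T|v^{(t)}|,\ K^Tv^{(t)}\bigr)\in\NN^9 .
\]
Consecutive terms of the sequence $ke_0,u^{(T)},\dots,u^{(0)}$ form pairs in~$\Gamma_1$, so $u^{(0)}\in B$.
The vector $u=u^{(0)}-5e_8$ satisfies $\bar u\in K^TZ_0$, $u\ge0$ and $|u|=k-5\le CKu_1$.
Hence $(u^{(0)},(k-5)e_0)\in\Gamma_2$, and $(k-5+C)e_0\in B$.

Since $C\ge6$, it follows that $(\cM,ke_0,0)\in P$ for arbitrarily large~$k$.
Every constraint of~$P$, written as $g\cdot m\ge b$ or $g\cdot m>b$, must then satisfy $g\cdot(0,e_0,0)\ge0$.
Therefore $m_f=m_0+(0,e_0,0)$ belongs to~$P$, and $P$ is not separating.
\end{proof}

One can enumerate the polyhedra and check each of them in linear arithmetic, so both problems are complete for the recursively enumerable sets.
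The last argument also applies when $P$ is any closed convex set, since the direction of a half-line contained in such a set is a recession direction at each of its points.
Undecidability thus holds for every class of closed convex sets that contains the polytopes.

Most transitions of our net never fire, but undecidability does not depend on this.
Add a transition $(\cO,0,0)\to(\cM,z,z)$, where $z\ge\mathbf 1$ and $z\ge u$ for all $(u,v)\in H_1\cup H_2$.
Now every transition fires in some execution.
All executions are still finite, because each \emph{work} transition consumes a token of~$X$ and nothing is enabled at~$\cD$.
The proof is unchanged if $\Lambda$ is taken large enough that $(z,z)\in P_{\cM}$.

\section{Reduction to one permutation and one inequality}
\label{sec:loop}

Over the rationals we can also dispense with additions in the updates, and with any choice between transitions.
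Index $N$ variables by $\ZZ/N\ZZ$, and let $\rho$ be the cyclic shift, $(\rho x)_i=x_{i+1}$.
Given a vector $h$ and a polyhedral cone~$F$, consider the program
\begin{equation}\label{eq:loop}
x:=e_0;\quad\textbf{while } h\cdot x\ge0 \textbf{ do } x:=\rho x;\quad\textbf{if } x\in F \textbf{ then fail}.
\end{equation}
A separating invariant over $\QQ$ is here a polyhedron $P$ containing $e_0$ such that every rational $x\in P$ satisfies $\rho x\in P$ if $h\cdot x\ge0$, and $x\notin F$ otherwise.

\begin{theorem}\label{th:loop}
There are a fixed $N$ and a fixed $h\in\{-1,0,1\}^N$ for which it is undecidable, given~$F$, whether program~\eqref{eq:loop} has a separating invariant over~$\QQ$.
This holds even for instances in which the program stops after 12 iterations without failing.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:cone} to a fixed machine whose halting on input $n$ is undecidable.
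The linear map $E_0v=v+Cv_1\mathbf 1$ on $\RR^8$ is injective.
Describe the cone $\{(E_0u,2E_0v)\mid(u,v)\in\Gamma\}$ by homogeneous inequalities with integer coefficients, and let $r\ge1$ bound their absolute values.
Let $Ev\in\RR^{8r}$ consist of $r$ copies of~$E_0v$.
Then
\[
\Gamma'=\{(Eu,2Ev)\mid(u,v)\in\Gamma\}
\]
is defined by homogeneous inequalities with coefficients in $\{-1,0,1\}$: state that the copies are equal, and spread each coefficient over the copies.

We look at the program in a rotating frame.
At time $j$ write $x=\rho^jX$, so that the guard becomes $g_j(X)\ge0$, where $g_j(X)=\sum_ch_{c-j}X_c$.
Assign the positions $1,4,16,64,\dots$, in increasing order, to the following \emph{cells} and \emph{tests}:
\begin{itemize}
\item two cells, at positions $1$ and $4$, and the test $X_1-X_4\ge0$, at position~$16$;
\item $8r$ cells, whose contents in $X$ form a vector~$U$;
\item a block of tests, one for each inequality of $(V,U)\in\Gamma'$;
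\item $8r$ cells, whose contents form the vector~$V$;
\item a block of tests, one for each inequality of $(U,V)\in\Gamma'$.
\end{itemize}
Let $N$ be four times the last position.
For each cell $c$ and test~$j$, let $h_{c-j}$ be the coefficient, possibly zero, of $X_c$ in test~$j$.
Set all other entries of $h$ to~$1$.
Finally, let $F$ be the set of vectors $\rho^{16}X$ such that
\[
X\text{ vanishes outside the cells},\qquad V\in E(\cone Z_n),\qquad X_4\le2V_1 .
\]
Only $F$ depends on~$n$.

A sum of at most three positions is less than~$N$, and its expansion in base $4$ determines its terms.
The differences $c-j$ between a cell and a test are therefore distinct modulo~$N$, so $h$ is well defined.
We need three facts.
\begin{enumerate}
\item[(i)] If $j$ is a test and $X$ vanishes outside the cells, then $g_j(X)\ge0$ is that test. This holds by construction.
\item[(ii)] If $j$ is not a test modulo~$N$, at most one cell $c$ has $h_{c-j}\ne1$.
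Suppose that $a-j\equiv c-k$ and $b-j\equiv c'-k'$, where $a\ne b$, $c$, $c'$ are cells and $k$, $k'$ are tests.
Then $a+c'+k=b+c+k'$, so $a=c$ and $j\equiv k$, a contradiction.
\item[(iii)] We have $h_{-s}=1$ for $0\le s<12$, and $h_{-12}=-1$.
Indeed, for a cell $c$ and a test~$j$, the residue of $j-c$ is at least $3j/4\ge12$ if $j>c$, and at least $3N/4$ otherwise.
The entry $h_{4-16}$ is the coefficient of $X_4$ in test~$16$.
\end{enumerate}
By~(iii), the loop exits after 12 iterations at $e_{-12}=\rho^{16}e_4$, which is not in~$F$.

Call \emph{history} a sequence $X^{(0)},\dots,X^{(k)}$ of nonnegative vectors such that $X^{(j)}-X^{(j-1)}\in\RR_+e_j$ for $0<j\le k$, and $g_j(X^{(j)})\ge0$ for $j<k$.
In the original frame, each step of a history is an iteration of the loop followed by the addition of a nonnegative multiple of~$e_0$.

\paragraph{If the machine halts on input $n$, there is a separating invariant}
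Define polyhedral cones by
\[
P_0=\RR_+^N,\qquad P_{k+1}=\rho\bigl(P_k\cap\{x\mid h\cdot x\ge0\}\bigr)+\RR_+e_0 .
\]
Since $P_1\subseteq P_0$, the sequence decreases.
Each $P_k$ is therefore inductive, and it contains~$e_0$.
Its elements are the vectors $\rho^kX^{(k)}$ where $X^{(0)},\dots,X^{(k)}$ is a history.

Take $T$ and the $\ell_t$ from Lemma~\ref{lem:cone}(a), and let $k=(T+1)N+16$.
Suppose that some $x\in P_k\cap F$ has $h\cdot x<0$, and consider a history for~$x$.
Its last term vanishes outside the cells.
So do all its terms, since they are nonnegative and nondecreasing.
By~(i), the last term has $2V_1\ge X_4>X_1\ge0$, so its vector $V$ is nonzero.

The vectors $U$ and $V$ change only at times congruent to their own cells.
In particular they are constant during each block of tests, and by~(i) they satisfy all its inequalities.
Reading the blocks backwards gives vectors $W_0,W_1,\dots,W_{T+1}$, alternately values of $V$ and of~$U$, such that $W_0$ is the final $V$ and $(W_{t+1},W_t)\in\Gamma'$.
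As $E$ is injective, we can write $W_t=2^{-t}Eu^{(t)}$ with $(u^{(t+1)},u^{(t)})\in\Gamma$ and $0\ne u^{(0)}\in\cone Z_n$.
Then \eqref{eq:chain} gives
\[
0>\ell_0(u^{(0)})\ge\ell_1(u^{(1)})\ge\dots\ge\ell_{T+1}(u^{(T+1)})=0 .
\]
This contradiction shows that $P_k$ is separating.

\paragraph{If the machine does not halt on input $n$, there is none}
Let $P$ be an inductive polyhedron containing~$e_0$.
For odd~$T$, take the $v^{(t)}$ from Lemma~\ref{lem:cone}(b) and let $W_t=2^{-t}Ev^{(t)}$.
The entries of $Ev^{(t)}$ lie in $[C,2C]$, so $W_T\le\dots\le W_0\le2C\mathbf 1$.
Moreover, $(0,W_T)$ and all the pairs $(W_{t+1},W_t)$ are in~$\Gamma'$.

Start from $X=0$, and raise $X_1$ and $X_4$ to $2C$ at times $1$ and~$4$.
As their cells come up, raise $U$ to $W_T$, then $V$ to $W_{T-1}$, then $U$ to $W_{T-2}$, and so on until $V=W_0$.
Stop at the next time congruent to~$16$.
We check that this is a history.
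Before time~$4$ the guard holds by~(iii), and at the tests it holds by~(i).
At any other time, (ii) shows that at most one cell contributes negatively, by at most~$2C$, while one of the cells $1$ and $4$ contributes~$2C$.

Let $x^{(j)}=\rho^jX^{(j)}/|X^{(j)}|$ for $j\ge1$.
These points are rational, $x^{(1)}=e_0$, and $x^{(j+1)}$ is a convex combination of $\rho x^{(j)}$ and~$e_0$.
Since the guard is homogeneous, they all belong to~$P$.

The last terms of these histories are bounded independently of~$T$.
Let $X^*$ be an accumulation point as $T\to\infty$.
It vanishes outside the cells and has $X^*_1=X^*_4=2C$.
Its vector $V$ lies in $E(Z_n)$, so $V_1=C+1$.
The point $\rho^{16}X^*/|X^*|$ is in the closure of~$P$, and the reachable point $\rho^{16}e_4$ is in~$P$.
Their convex combination
\[
x=\rho^{16}(X^*+e_4)/(|X^*|+1)
\]
thus satisfies all the constraints of~$P$, including the strict ones.
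It has $h\cdot x<0$ by~(i), and it lies in $F$ because $2C+1\le2V_1$.
These conditions on $x$ form a finite system of rational linear inequalities.
Having a real solution, the system has a rational one, so $P$ is not separating.
\end{proof}

The restriction to $\QQ$ is necessary in this theorem.
The reachable states of~\eqref{eq:loop} are unit vectors, and their convex hull contains no other integer point.

\section{Perspectives}
For the systems above, the safety property itself is checked by listing a handful of states, and this list is an inductive invariant.
It is the demand for a convex polyhedral invariant that makes the problem undecidable.
Decidable reachability, or even a small finite set of reachable states, is thus no guarantee that a class of systems admits a complete polyhedral analysis.

We have not tried to minimize the number of places in Theorem~\ref{th:petri}, and the dimension in Theorem~\ref{th:loop} is very large.
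We do not know the least dimensions for which these two problems are undecidable.
Our nets also rely on weighted arcs and on synchronization between places, and we leave open the case of structural subclasses such as free-choice nets.

\end{document}
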